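# When do time series estimands have causal meaning under feedback, and at what cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rambachan and Shephard showed that a local projection is a convex average of direct dynamic causal effects when the assignment is independent of the other assignments and of the potential outcomes. In this paper, we allow any sequentially randomized assignment process, including one that reacts to past outcomes. We characterize all weighting estimands whose causal meaning is guaranteed, give necessary and sufficient conditions for the local projection to be one of them, and derive the most precise one. For a single time series near a Gaussian vector autoregression, we then find the best rate at which any convex average of filtered direct effects can be learned. Under weak feedback the rate is $n^{-1/2}$, with a constant that grows exponentially in the horizon. Under strong feedback it is slower, and at long horizons its exponent tends to the smallest share, across frequencies, of the assignment's spectrum that is due to its own shock.

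## 1 Introduction

In this paper, we ask which time series estimands measure the direct effect of an assignment $W_t$ on a later outcome $Y_{t+h}$ when assignments are not independent shocks. A direct effect moves one assignment and holds all others fixed, including those between $t$ and $t+h$. Macroeconomists study such effects when they shut off the systematic response of policy (Bernanke et al., 1997). We leave the functional form of the potential outcomes unrestricted.

Our starting point is Theorem 3 of Rambachan and Shephard (2025), henceforth RS. It shows that the local projection is a convex average of marginal direct effects if the assignment is independent of the potential outcomes evaluated at the other realized assignments. RS secure this condition by taking the assignment to be independent of all past, present and future assignments. That excludes volatility clustering, persistence, and rules under which policy reacts to outcomes it has influenced.

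First, we replace this sufficient condition by a characterization that covers every sequentially randomized assignment process. We describe all weighting estimands whose causal meaning follows from the observed law (Theorem 2). The local projection is among them exactly when there is no feedback and the assignment is mean independent of the history and the other assignments (Corollary 1).

Second, we find the most precise causal weight (Theorem 3). The resulting *harmonic local projection* is a convex average of marginal direct effects under feedback, and it reduces to the local projection for independent shocks. In a Gaussian vector autoregression its precision has a closed form. That precision vanishes once an eigenvalue $\lambda_h$, which measures feedback, reaches one (Theorem 4).

Finally, we show that other estimands cannot avoid this cost. From one time series of length $n$, the best rate for any convex average of filtered direct effects has exponent $\min\{1/2,1/(1+\lambda_h)\}$ (Theorem 5). Under strong feedback, the long-horizon limit of this exponent is unchanged if the estimand need only lie within the range of the individual effects (Theorem 6).

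These results connect to several literatures. Kolesár and Plagborg-Møller (2025) weaken the regularity conditions of RS and extend their result to proxies and controls, while keeping independence or conditional independence. Carlson and Shephard (2026) allow feedback. Their impulse responses are total effects, in which later assignments react, and they also treat interventions on consecutive assignments. Lai and Wager (2026) study infinitesimal changes to a policy rule, whose effects can be estimated stably at long horizons.

Inverse probability weighting for direct effects is due to Robins (1999), building on Robins (1986). Liu et al. (2021) and Nabi et al. (2026) study the weighted moment conditions implied by the absence of a direct effect. Theorem 2(i) is a global counterpart of their tangent space calculations. Choosing an estimand for its precision follows Crump et al. (2009) and Hines et al. (2023); McClean and Díaz (2025) study longitudinal weights. Slow rates under weak overlap (Khan and Tamer, 2010) and exponential dependence on the horizon (Kallus and Uehara, 2020) are known for prespecified targets. Our bounds let the researcher choose the target, hold for a single time series, and have explicit exponents.

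**Notation:** We write $A_{s:t}=(A_s,\dots,A_t)$ and $\|A\|_a=(\mathbb E|A|^a)^{1/a}$. The $N(0,\Sigma)$ density is $\varphi_\Sigma$, with $\varphi=\varphi_I$, and $Q$ is the standard normal upper tail. We fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. In proofs, constants $c,C>0$ may change between lines and never depend on $n$.

## 2 The Sequentially Randomized System and Dynamic Causal Effects

### 2.1 The System

Fix a date $t$ and a horizon $h\ge1$. Write $W=W_{t:t+h}=(X,Z)$, where $X=W_{k,t}$ is the scalar assignment of interest and $Z$ collects the others. A generic path is $w=(x,z)$. We assume that $X$ lies in an interval and that $0<\mathrm{Var}(X)<\infty$. The history $H$ contains the data before $t$. It may also contain variables known to be unaffected by $W$.

**Assumption 1** (Potential outcomes). *There is a latent $U$ such that $Y_s(w)=y_s(w_{t:s},H,U)$ and $Y_s=Y_s(W)$ for $t\le s\le t+h$. The functions $y_s$ are measurable, and $(H,U)$ takes values in a standard Borel space.*

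**Assumption 2** (Sequential randomization). *Given $(H,U,W_{t:s-1})$, the assignment $W_s$ has a strictly positive density $p_s(\cdot\mid H,W_{t:s-1},Y_{t:s-1})$ with respect to a fixed product of $\sigma$-finite measures on its coordinates.*

We write $dw=\mu(dx)\,dz$ for the dominating measure of the whole path. Discrete assignments are allowed, with potential outcomes interpolated linearly in $x$. Define

$$p(w)=\prod_{s=t}^{t+h}p_s\big(w_s\mid H,w_{t:s-1},Y_{t:s-1}(w)\big),\qquad \Pi=p(W).$$

Then $p$ is the density of $W$ given $(H,U)$, so

$$\mathbb E[F(H,U,W)]=\mathbb E\int F(H,U,w)\,p(w)\,dw. \tag{1}$$

Since $p>0$, a statement about $(H,U,W)$ holds almost surely exactly when it holds for almost every $(H,U,w)$. We say there is *no feedback* if each $W_s$ is independent of $Y_{t:s-1}$ given $(H,W_{t:s-1})$.

### 2.2 Dynamic Causal Effects and Causal Weights

The outcome of interest is a coordinate $Y=Y_{j,t+h}$. Put $\bar Y(w)=\mathbb E[Y(w)\mid H]$. Difference quotients of $Y(x,z)$ in $x$ are *individual direct effects*, and those of $\bar Y(x,z)$ are *filtered direct effects*. A prime on these functions denotes the derivative in $x$.

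Let $S=Y_{t:t+h-1}$ be the intermediate outcomes, and let $P$ be the law of $O=(H,W,S)$. The $p_s$ are conditional densities under $P$, so $\Pi$ is a function of $O$ determined by $P$.

**Definition 1.** *A **weight** is a variable $A=a(O)$ with $\mathbb E|A|(1+|X|)<\infty$ and $\mathbb E[AX]=1$. The function $a$ may depend on $P$. Its estimand is $\mathbb E[AY]$. Consider all systems that satisfy Assumptions 1–2, give $O$ the law $P$, and have bounded $Y(w)$.*

1. *$A$ is **null-preserving** if $\mathbb E[AY]=0$ whenever $Y(x,z)$ does not depend on $x$.*
2. *$A$ is **causal** if $\mathbb E[AY]\ge0$ whenever $Y(x,z)$ is smooth and nondecreasing in $x$.*

Applying the second property to $Y$ and $-Y$ shows that causal weights are null-preserving.

## 3 Estimands Based on Dependent Assignments

In this section, we determine which weights are causal. Table 1 summarizes the results.

| Name | Weight, up to scale | Causal if and only if |
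|---|---|---|
| Local projection | $X-\mathbb EX$ | no feedback and $\mathbb E[X\mid H,Z]=\mathbb EX$ |
| Local filtered projection | $X-\mathbb E[X\mid H]$ | no feedback and $\mathbb E[X\mid H,Z]=\mathbb E[X\mid H]$ |
| Harmonic local projection | $(X-\bar x)\,m/\Pi$ | it is defined, that is, $J>0$ |

*Table 1: Causal meaning of three estimands. The first two rows assume that the weight is almost surely nonzero. Section 3.3 defines $m$, $\bar x$ and $J$.*

### 3.1 Local Projection Estimand

We begin with $LP=\mathrm{Cov}(Y,X)/\mathrm{Var}(X)$ within one given system. Write $Y=y(X,G)$, where $G$ collects the other causes of $Y$, for instance $G=(H,U,Z)$.

**Theorem 1.** *We have $LP\ge0$ for every bounded $y$ that is smooth and nondecreasing in $x$ if and only if $\mathbb E[X\mid G]=\mathbb EX$. In that case*

$$\Omega(x)=\frac{\mathbb E[1\{X>x\}(X-\mathbb EX)\mid G]}{\mathrm{Var}(X)}$$

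*is nonnegative and $\mathbb E\int\Omega\,dx=1$. If also $y(\cdot,G)$ is locally absolutely continuous, $\mathbb E|Y|(1+|X|)<\infty$ and $\mathbb E\int\Omega|y'|\,dx<\infty$, then*

$$LP=\mathbb E\int\Omega(x)\,y'(x,G)\,dx.$$

Theorem 3 of RS is the case in which $G$ is the curve $x\mapsto Y(x,Z)$ and is independent of $X$. Theorem 1 is only a preliminary step. It applies the argument of Yitzhaki (1996) conditionally, much as Angrist and Krueger (1999), Borusyak and Hull (2024) and Kolesár and Plagborg-Møller (2025) do.

**Example 1** (Volatility clustering). Let $W_s=\sigma_se_s$, where the $e_s$ are i.i.d., symmetric and independent of $U$, and $\sigma_s$ depends on past absolute assignments. Changing the sign of $e_t$ leaves $(H,U,Z)$ unchanged. So Theorem 1 applies although the assignments are dependent.

Being a martingale difference is not enough. If $\sigma_{t+1}^2=1+\alpha W_t^2$ with $\alpha>0$, and the $e_s$ are standardized and skewed, then $\mathbb E[W_tW_{t+1}^2]=\alpha\mathbb EW_t^3\ne0$. ▲

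### 3.2 General Weighting Estimands

The condition in Theorem 1 involves unobservables and concerns one estimand. The next result involves only $P$ and covers all weights.

**Theorem 2.** *Under Assumptions 1–2, let $A$ be a weight.*

*i. Null preservation: $A$ is null-preserving if and only if*

$$A=\frac{b(H,W)}{\Pi},\qquad\text{where }\int b(H,x,z)\,\mu(dx)=0\text{ for almost every }(H,z).$$

*ii. Sign preservation: $A$ is causal if and only if, in addition, for almost every $(H,z)$ and all $x$,*

$$\omega(H,x,z):=\int1\{\tilde x>x\}\,b(H,\tilde x,z)\,\mu(d\tilde x)\ge0 .$$

*iii. Representation: Let $A$ be causal. Then $\mathbb E\iint\omega\,dx\,dz=1$. Suppose that $\mathbb E|AY|<\infty$, that $\bar Y$ is locally absolutely continuous in $x$, and that $\mathbb E\int|b|\,\big|\int_{x_0}^x|\bar Y'(\tilde x,z)|\,d\tilde x\big|\,dw<\infty$ for some $x_0=x_0(H,z)$. Then*

$$\mathbb E[AY]=\mathbb E\iint\omega(H,x,z)\,\bar Y'(x,z)\,dx\,dz .$$

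The main restriction is that $b$ cannot depend on the intermediate outcomes. A causal weight must divide by the whole path density. In particular, trimming according to the intermediate outcomes generally destroys causal meaning, and does not merely change which effects are averaged.

**Corollary 1.** *If a null-preserving weight is an almost surely nonzero function of $(H,W)$, then there is no feedback. The equivalences in the first two rows of Table 1 hold.*

The first statement also covers regressions that control for leads of the assignment, as in Alloza et al. (2025). The independence condition of RS may happen to hold in a particular system with feedback. Corollary 1 then says that the local projection fails in another system with the same $P$.

### 3.3 Harmonic Local Projection Estimand

Independent outcome noise with variance $\sigma^2$ adds $\sigma^2\mathbb EA^2$ to the variance of $AY$. We therefore minimize $\mathbb EA^2$. Define the harmonic mean of the path density and two of its moments:

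$$m(H,w)=\frac1{\mathbb E[1/p(w)\mid H]},\qquad \bar x(H,z)=\frac{\int x\,m\,\mu(dx)}{\int m\,\mu(dx)},\qquad J=\mathbb E\int(x-\bar x)^2m\,dw .$$

Here $1/\infty=0$, and $\bar x=\mathbb EX$ where its denominator vanishes. These objects are identified, since (1) gives $m(H,W)=\mathbb E[\Pi^{-1}\mid H,W]/\mathbb E[\Pi^{-2}\mid H,W]$.

**Theorem 3.** *Let Assumptions 1–2 hold.*

*i. Optimality: If $J>0$, then*

$$A^*=\frac{\{X-\bar x(H,Z)\}\,m(H,W)}{J\,\Pi}$$

*is causal and $\mathbb E(A^*)^2=1/J$. Every other null-preserving weight has a larger second moment.*

*ii. Breakdown: If $J=0$, no null-preserving weight is square integrable.*

*iii. Horizon: For $t\le s<t+h$, let*

$$q_s(\tilde w)=1\big/\,\mathbb E\big[1/p_{s+1}(\tilde w\mid H,W_{t:s},Y_{t:s})\;\big|\;H,W_{t:s},Y_{t:s-1}\big].$$

*If $\int q_s(\tilde w)\,d\tilde w\le\kappa$ almost surely for each $s$, then $J\le\kappa^h\,\mathrm{Var}(X)$.*

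We call $\mathbb E[A^*Y]$ the *harmonic local projection*. It is the coefficient on $X$ in a partially linear regression that controls for $(H,Z)$ and uses observation weights $m/\Pi$. Without feedback, $m/\Pi=1$. If also $\mathbb E[X\mid H,Z]=\mathbb EX$, it equals $LP$.

By Jensen's inequality $\int q_s\le1$, with equality only when the next assignment ignores the news in $Y_s$. Feedback that keeps this integral bounded below one therefore makes the precision of every causal weight decay geometrically.

## 4 Estimands Based on a Single Time Series with Feedback

We now ask whether a different estimand, or an estimator that is not a weighted mean, can do better. The researcher observes $\{W_s,Y_s\}_{s\le n}$, with natural filtration $\mathcal F_s$, and knows the assignment rule.

### 4.1 The Linear Benchmark

Let the assignment be scalar and the outcome have dimension $d_y$. With $L$ the lag operator and all variables zero before date one, suppose

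$$W_s=\alpha_W(L)W_s+\alpha_Y(L)^\top Y_s+e_s, \tag{2}$$

$$\Phi(L)Y_s(w)=\beta(L)w_s+\varepsilon_s. \tag{3}$$

The polynomials have degree at most $\ell$, with $\Phi_0=I$, $\alpha_W(0)=0$ and $\alpha_Y(0)=0$. The shocks $e_s\sim N(0,1)$ and $\varepsilon_s\sim N(0,\Gamma)$ are all independent, and $\Gamma$ is nonsingular. Both $\Phi$ and the joint autoregression of $(W_s,Y_s)$ are stable.

Let $\Psi=\Phi^{-1}$ and let $\iota$ be the $j$-th unit vector. Every direct effect at horizon $h$ equals $\theta_h$, the coefficient of $L^h$ in $\iota^\top\Psi(L)\beta(L)$.

Substituting (3) into (2) gives $d(L)W_s=e_s+g(L)^\top\varepsilon_s$, where $g^\top=\alpha_Y^\top\Psi$ and $d=1-\alpha_W-g^\top\beta$. Put

$$f(\vartheta)=\big|\Gamma^{1/2}g(e^{i\vartheta})\big|^2,\qquad\lambda_\infty=\max_\vartheta f(\vartheta).$$

At frequency $\vartheta$, the assignment's own shock accounts for a share $1/\{1+f(\vartheta)\}$ of its spectrum.

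Given $\mathcal F_{t-1}$ and a path $w=w_{t:t+h}$, let $\hat Y(w)$ be the forecast obtained by iterating (3) with future $\varepsilon$ set to zero. Let $u_t(w)\in\mathbb R^{h+1}$, indexed from zero, be the residuals of (2) at dates $t,\dots,t+h$ evaluated at $(w,\hat Y(w))$. Then

$$u_t(w)=Dw+\text{a linear function of the last }\ell\text{ observations},$$

where $D$ is lower triangular with unit diagonal and first column $\mathbf d=(1,d_1,\dots,d_h)^\top$. The actual residuals along $w$ are $u_t(w)-V_t$, where

$$V_{t,i}=\sum_{l=1}^ig_l^\top\varepsilon_{t+i-l},\qquad i=0,\dots,h.$$

So $V_t$ is the reaction of policy to outcome news arriving from date $t$ on. Let $\Sigma_h=\mathrm{Var}(V_t)$, with largest eigenvalue $\lambda_h$. We write $u_t=u_t(W)$ and $\mathbf e_t=e_{t:t+h}$.

**Theorem 4.** *In the system (2)–(3), $\lambda_h\le\lambda_\infty$ and $\lambda_h\to\lambda_\infty$. Write $J_h$ for $J$ at horizon $h$.*

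*i. If $\lambda_h\ge1$, then $J_h=0$.*

*ii. If $\lambda_h<1$, the harmonic local projection has $\omega=\varphi_{I-\Sigma_h}(u_t(w))$, and*

$$J_h=\frac{\det(I-\Sigma_h)}{\mathbf d^\top(I-\Sigma_h)^{-1}\mathbf d}.$$

*iii. If $\lambda_\infty<1$, then $\displaystyle\lim_{h\to\infty}\frac{\log J_h}{h}=\frac1{2\pi}\int_{-\pi}^{\pi}\log\{1-f(\vartheta)\}\,d\vartheta$.*

The same integral, with the same breakdown point, appears in risk-sensitive control (Glover and Doyle, 1988).

### 4.2 Averages of Filtered Effects

Suppose the researcher knows the benchmark but allows slight misspecification. Let $\mathcal M(\eta)$ consist of the systems that keep (2) and the shock distributions, and replace (3) by

$$\Phi(L)Y_s(w)=\beta(L)w_s+\rho_s\big(w_{1:s},Y_{1:s-1}(w)\big)+\varepsilon_s .$$

The $\rho_s$ are unknown continuous functions with

$$|\rho_s|\le\eta\Big\{1+|w_s|+\sum_{l=1}^{h+2\ell}\big(|w_{s-l}|+|Y_{s-l}|\big)\Big\}.$$

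Let $\mathcal C_n$ be the closed interval spanned by the filtered direct effects at horizon $h$, over all dates $t\le n-h$ and all paths. It contains every convex average of those effects, even one whose weights are chosen after seeing the data. Let $r_n(\eta)$ be the infimum of the $r$ for which some estimator $\hat\theta$ satisfies

$$\Pr\{\mathrm{dist}(\hat\theta,\mathcal C_n)\le r\}\ge3/4\quad\text{in every system of }\mathcal M(\eta).$$

Define $c_1=\sum_l|\Gamma^{-1/2}\Phi_l\iota|$ and $c_2=\sum_l|\Gamma^{1/2}\Psi_l^\top\iota|$. Neither depends on $h$.

**Theorem 5.** *Fix $h\ge1$.*

*i. Weak feedback: If $\lambda_h<1$, then for all sufficiently small $\eta>0$,*

$$\frac1{2c_1\sqrt{J_h}}\le\liminf_{n\to\infty}\sqrt n\,r_n(\eta)\le\limsup_{n\to\infty}\sqrt n\,r_n(\eta)\le\frac{7c_2}{\sqrt{J_h}} .$$

*ii. Strong feedback: If $\lambda_h\ge1$, then for each $\gamma>0$, all sufficiently small $\eta>0$ and all large $n$,*

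$$n^{-1/(1+\lambda_h)-\gamma}\le r_n(\eta)\le n^{-1/(1+\lambda_h)+\gamma}.$$

*The lower bounds remain true if the $\rho_s$ must be smooth and all filtered effects at horizon $h$ must be equal.*

Thus $J_h$ measures the information available to any procedure, up to constants free of the horizon. Under weak feedback, Theorem 4(iii) gives the exact exponential rate at which this information disappears.

### 4.3 Averages of Individual Effects

A weaker notion of causal meaning asks only that an estimand lie within the range of the *individual* effects. This admits rank-based estimands and weights that depend on $U$. It also lets us dispense with $\mathcal M(\eta)$.

Consider all non-anticipating potential outcome processes that are independent of $\{e_s\}$, with assignments generated by (2). Let $\Delta_{n,h}$ be the supremum of the $\delta\ge0$ for which one such system has two properties:

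- all its individual direct effects at horizon $h$ are at most $\theta_h-\delta$;
- the law of its first $n$ observations is within total variation distance $1/2$ of the benchmark's.

When the benchmark is true, $\Delta_{n,h}$ is how far below $\theta_h$ all the effects could lie without the data reliably showing it.

**Theorem 6.** *Suppose $\lambda_\infty\ge1$, and let*

$$s_*=\min_\vartheta\frac1{1+f(\vartheta)} .$$

*Fix $\gamma>0$.*

*i. Attainability: For every $h$, $\Delta_{n,h}\le n^{-s_*+\gamma}$ for all large $n$.*

*ii. Impossibility: For every sufficiently large $h$, there are systems, indexed by $n$, in which every individual direct effect at horizon $h$ equals $\theta_h-n^{-s_*-\gamma}$. The total variation distance between their first $n$ observations and the benchmark's tends to zero.*

The test behind (i) is valid in finite samples, with no smoothness, moment or stationarity condition on the potential outcomes. In the systems of (ii) the effect is constant, so all causal summaries of it coincide and no choice of estimand can help.

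**Example 2** (A simple policy rule). Let $Y_s=0.9Y_{s-1}-0.5W_s+\varepsilon_s$ and $W_s=0.5Y_{s-1}+e_s$, with unit variances. Then $\lambda_1=0.25$, $\lambda_2\approx0.60$, $\lambda_3>1$ and $\lambda_\infty=25$. A researcher who trusts linearity learns $\theta_h$ at rate $n^{-1/2}$. In Theorem 5 that rate is lost by horizon three. As the horizon grows, the exponents in Theorems 5 and 6 both tend to $1/26$. ▲

## 5 Conclusion

We characterized the weighting estimands that measure direct dynamic effects under any sequentially randomized assignment process, and we found the most precise one. Independence of the assignments is not needed for causal meaning. Feedback, however, has a statistical cost that the choice of estimand cannot remove.

Our rate results concern a Gaussian benchmark, and their upper bounds use a known assignment rule. We have not determined the exact constant in Theorem 5(i), nor the exact exponent of $\Delta_{n,h}$ at a fixed horizon.

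## A Proofs of Results for Dependent Assignments

### A.1 Proof of Theorem 1

Let $x_0=\mathbb EX$. For necessity, apply the sign condition to $\pm y(G)$ for bounded $y$. This gives $\mathbb E[X\mid G]=x_0$.

Conversely, suppose that equality holds. Then $(X-x_0)y(x_0,G)$ has conditional mean zero, and

$$(X-x_0)\{y(X,G)-y(x_0,G)\}=\int|X-x_0|\,1\{\min(X,x_0)\le x<\max(X,x_0)\}\,y'(x,G)\,dx .$$

The left side is nonnegative when $y$ is nondecreasing, which proves sufficiency.

Given $G$, the factor multiplying $y'$ has mean $\mathrm{Var}(X)\Omega(x)$. This is immediate for $x\ge x_0$, and follows from $\mathbb E[X-x_0\mid G]=0$ for $x<x_0$. So $\Omega\ge0$, and Fubini's theorem gives the representation. Taking $y=x$ gives $\mathbb E\int\Omega\,dx=1$. □

### A.2 Proof of Theorem 2

*Part (i).* If $A=b/\Pi$, then in every system with law $P$, equation (1) gives $\mathbb E\int|b|\,dw=\mathbb E|A|$ and

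$$\mathbb E[AY]=\mathbb E\int b(H,w)\,Y(w)\,dw. \tag{4}$$

This vanishes if $\int b\,d\mu=0$ and $Y(w)$ is bounded and free of $x$.

Conversely, let $A=a(O)$ be null-preserving. In the given system, define

$$B(w;U)=a(H,w,S(w))\,p(w),\qquad b(H,w)=\mathbb E[B(w;U)\mid H].$$

By (1), $\mathbb E\int|B|\,dw<\infty$.

Let $U'$ be an independent copy of $U$ given $H$, and fix a Borel set $\mathcal X$. Form a new system with latent variable $(U,U')$. Its intermediate potential outcomes are computed from $U$ when $x\in\mathcal X$, and from $U'$ otherwise. They are non-anticipating because $x$ is dated $t$. Generate assignments from the same kernels $p_s$. For each $w$ the law of $(H,S(w))$ is unchanged, so by (1) the law of $O$ is still $P$.

Now take the final outcome to be an arbitrary bounded function of $(z,H,U)$. Null preservation and (1), after averaging over $U'$, give

$$\int_{\mathcal X}B(x,z;U)\,\mu(dx)+\int_{\mathcal X^c}b(H,x,z)\,\mu(dx)=0$$

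for almost every $(H,U,z)$. Taking $\mathcal X$ empty shows $\int b\,d\mu=0$. Hence $\int_{\mathcal X}(B-b)\,d\mu=0$. Letting $\mathcal X$ range over half-lines with rational endpoints gives $B=b$ almost everywhere. That is, $A\Pi=b(H,W)$ almost surely.

*Parts (ii) and (iii).* For a locally absolutely continuous $y$,

$$y(x)-y(x_0)=\int\big(1\{\tilde x<x\}-1\{\tilde x<x_0\}\big)\,y'(\tilde x)\,d\tilde x .$$

Since $\int b\,d\mu=0$, Fubini's theorem gives

$$\int b\,y\,d\mu=\int\omega\,y'\,dx\quad\text{whenever}\quad\int|b|\,\Big|\int_{x_0}^x|y'|\Big|\,d\mu<\infty. \tag{5}$$

The condition holds for bounded smooth monotone $y$. So (4) and (5) show that $\omega\ge0$ is sufficient.

For necessity, take $Y(w)=1\{(H,z)\in\mathcal D\}\,\psi(N(x-x_1))$ and let $N\to\infty$ in (4). As $\mathcal D$ is arbitrary, $\omega(H,x_1,z)\ge0$ almost everywhere. This holds simultaneously for rational $x_1$, and then for all $x_1$ by right continuity.

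For (iii), replace $Y(w)$ by $\bar Y(w)$ in (4) and apply (5). The case $Y=X$ shows that $\omega$ has total mass $\mathbb E[AX]=1$. □

### A.3 Proof of Corollary 1

By Theorem 2, $\Pi=b/A$ is a function of $(H,W)$. So the density $p(w)$ does not depend on $U$, and $W$ is independent of $U$ given $H$. This implies no feedback.

Without feedback, $\Pi=p(W\mid H)$, the density of $W$ given $H$. A weight proportional to $X-x_0(H)$ then has $b\propto(x-x_0)\,p(w\mid H)$. Thus $\int b\,d\mu=0$ is equivalent to $\mathbb E[X\mid H,Z]=x_0(H)$. In that case $b$ changes sign once, from negative to positive, so $\omega\ge0$. □

### A.4 Proof of Theorem 3

*Parts (i) and (ii).* Jensen's inequality gives $m\le\mathbb E[p(w)\mid H]$, which is the density of $W$ given $H$. Hence $\mathbb E\int(1+x^2)m\,dw<\infty$.

If $A=b/\Pi$, then (1) gives $\mathbb EA^2=\mathbb E\int b^2/m\,dw$, with $0/0=0$. When this is finite, $b=0$ almost everywhere on $\{m=0\}$. If also $\int b\,d\mu=0$, the Cauchy–Schwarz inequality gives

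$$\Big(\mathbb E\int b\,x\,dw\Big)^2=\Big(\mathbb E\int b\,(x-\bar x)\,dw\Big)^2\le J\;\mathbb E\int\frac{b^2}m\,dw. \tag{6}$$

For a weight the left side is one. This proves (ii) and the bound $\mathbb EA^2\ge1/J$. Equality holds exactly for $b=(x-\bar x)m/J$. This $b$ integrates to zero in $x$ and changes sign once, from negative to positive. So $A^*$ is causal by Theorem 2.

*Part (iii).* Let $p_{t:s}(w)$ be the product of the factors of $p(w)$ up to date $s$. Let $\Pi_s$ be its realized value, and $m_s=1/\mathbb E[1/p_{t:s}(w)\mid H]$. Fix $\tilde w$ and a function $F(H,w_{t:s})\ge0$. By (1) and the definition of $q_s$,

$$\mathbb E\int\frac{F\,dw_{t:s}}{p_{t:s}\,p_{s+1}(\tilde w\mid\cdot)}=\mathbb E\frac F{\Pi_s^2\,p_{s+1}(\tilde w\mid\cdot)}=\mathbb E\frac F{\Pi_s^2\,q_s(\tilde w)}=\mathbb E\int\frac{F\,dw_{t:s}}{p_{t:s}\,q_s(\tilde w)} .$$

Inside the integrals, the kernels are evaluated along the path $w$. It follows that $1/m_{s+1}=\mathbb E[1/(p_{t:s}q_s)\mid H]$ almost everywhere.

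Put $R=\min(N,1/p_{t:s})$. By Cauchy–Schwarz,

$$m_{s+1}\le\frac1{\mathbb E[R/q_s\mid H]}\le\frac{\mathbb E[Rq_s\mid H]}{\mathbb E[R\mid H]^2}.$$

Integrating over $\tilde w$ and letting $N\to\infty$ gives $\int m_{s+1}\,d\tilde w\le\kappa m_s$. Since $m_t=p_t$, iteration yields

$$J\le\mathbb E\int(x-\mathbb EX)^2m\,dw\le\kappa^h\,\mathrm{Var}(X).\qquad\square$$

## B Proofs of Results for a Single Time Series

Let $\bar\varepsilon_t$ and $\bar\rho_t$ stack $\Gamma^{-1/2}\varepsilon_s$ and $\Gamma^{-1/2}\rho_s$ over $t\le s\le t+h$. Write $V_t=M\bar\varepsilon_t$, so that $\Sigma_h=MM^\top$. The last block column of $M$ is zero. In every system of $\mathcal M(\eta)$,

$$p(w)=\varphi\big(u_t(w)-V_t-M\bar\rho_t(w)\big),\qquad u_t=\mathbf e_t+V_t+M\bar\rho_t. \tag{7}$$

The map $w\mapsto u_t(w)$ has unit Jacobian, and raising $x$ by one adds $\mathbf d$ to $u_t(w)$.

We use the inequality of von Bahr and Esseen (1965): martingale differences $\xi_i$ satisfy $\mathbb E|\sum\xi_i|^a\le2\sum\mathbb E|\xi_i|^a$ for $1\le a\le2$.

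### B.1 Proof of Theorem 4

For scalar $V\sim N(0,\sigma^2)$, the expectation $\mathbb E\exp\{(u-V)^2/2\}$ is infinite if $\sigma^2\ge1$. Otherwise it equals $(1-\sigma^2)^{-1/2}\exp\{u^2/(2-2\sigma^2)\}$. Diagonalizing $\Sigma_h$ and using (7) with $\rho=0$, we get $m=0$ if $\lambda_h\ge1$. If $\lambda_h<1$, we get

$$m=\det(I-\Sigma_h)\,\varphi_{I-\Sigma_h}(u_t(w)).$$

Under this Gaussian density, $x$ has variance $1/\{\mathbf d^\top(I-\Sigma_h)^{-1}\mathbf d\}$ given $z$. This gives $J_h$. It also gives $(x-\bar x)m/J_h=-\partial_x\varphi_{I-\Sigma_h}(u_t(w))$, and hence $\omega$.

Let $T_h$ be the covariance matrix of $h+1$ consecutive values of the stationary process $g(L)^\top\varepsilon_s$. Szegő's theorem (Grenander and Szegő, 1958, Chapter 5) states that its eigenvalues lie in the range of $f$, and that their empirical distribution converges to the law of $f(\vartheta)$ for uniform $\vartheta$.

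The matrix $T_h-\Sigma_h$ is the covariance of the contribution of shocks before $t$. It is positive semidefinite, has rank at most $\ell d_y$, and has trace at most $\sum_ll\,g_l^\top\Gamma g_l<\infty$. So $\lambda_h\le\lambda_\infty$, and by Weyl's inequalities,

$$\text{for each fixed }i,\text{ the }i\text{-th largest eigenvalue of }\Sigma_h\text{ tends to }\lambda_\infty. \tag{8}$$

If $\lambda_\infty<1$, then

$$0\le\log\det(I-\Sigma_h)-\log\det(I-T_h)\le\frac{\mathrm{tr}(T_h-\Sigma_h)}{1-\lambda_\infty}.$$

Also $1\le\mathbf d^\top(I-\Sigma_h)^{-1}\mathbf d\le\sum_ld_l^2/(1-\lambda_\infty)$. Part (iii) now follows from Szegő's theorem. □

### B.2 Proof of Theorem 5: Lower Bounds

We use Le Cam's two-point argument. The benchmark has $\mathcal C_n=\{\theta_h\}$. Suppose another member of $\mathcal M(\eta)$ has $\mathcal C_n=\{\theta_h+\delta\}$, and its data are at total variation distance less than $1/2$ from the benchmark's. Then $r_n(\eta)\ge\delta/2$.

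*Step 1: A family of alternatives.* Let $R(u,V)$ be a smooth function such that

$$|R(u,V)|\le K(1+|u_0|),\qquad\mathbb ER(u+x\mathbf d,V_t)=\mathbb ER(u,V_t)+x\quad\text{for all fixed }u,x. \tag{9}$$

Add $\delta\iota R_s(w)$ to the benchmark potential outcome at date $s$. Here $R_s=0$ for $s\le h$, and $R_{t+h}(w)=R(u_t(w),V_t)$, with $u_t$ computed from the perturbed history.

This system has $\rho_s=\delta\Phi(L)\iota R_s$. The shocks $\varepsilon_{1:s-1}$ can be recovered recursively from past assignments and outcomes, so $\rho_s$ is a smooth function of $(w_{1:s},Y_{1:s-1})$. The coordinate $u_{t,0}$ is linear in $w_t$ and $\ell$ lags. Hence the system is in $\mathcal M(\eta)$ whenever $\delta K\le c\eta$. Since $V_t$ is independent of $\mathcal F_{t-1}$, (9) makes every filtered effect equal to $\theta_h+\delta$.

*Step 2: Weak feedback.* Work in $L^2$ of the law of $(u,V)=(\mathbf e_t+V_t,V_t)$. Let $\mathcal K$ be the span of two kinds of functions:

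- smooth compactly supported functions of the projection of $u$ on $\mathbf d^\perp$;
- products $k_1(u)\{k_2(V)-\mathbb Ek_2(V)\}$ with $k_1,k_2$ smooth and compactly supported.

Every $R\in u_0+\mathcal K$ is smooth and Lipschitz and satisfies (9).

Let $A_0$ be the residual from projecting $u_0$ on the closure of $\mathcal K$. Orthogonality to the second kind shows that $A_0(u,V)\varphi(u-V)$ almost everywhere equals its average $b(u)$ over $V$. Orthogonality to the first kind shows that $b$ integrates to zero along almost every line parallel to $\mathbf d$. So (6) gives

$$\|A_0\|_2^2=\mathbb E[A_0u_0]\le\sqrt{J_h}\,\|A_0\|_2 .$$

For any $J'>J_h$ we can therefore fix $R\in u_0+\mathcal K$ with $\|R\|_2^2<J'$.

In the perturbed system, (7) and the Lipschitz property give

$$\|R_{t+h}\|_2\le\|R\|_2+C\delta\max_{s<t+h}\|R_s\|_2 .$$

By induction, $\|R_s\|_2\le\|R\|_2/(1-C\delta)$ for small $\delta$. The Kullback–Leibler divergence of this system from the benchmark is

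$$\frac12\sum_{s\le n}\mathbb E|\Gamma^{-1/2}\rho_s|^2\le\frac{n\delta^2c_1^2\|R\|_2^2}{2(1-C\delta)^2}.$$

With $\delta=1/(c_1\sqrt{nJ'})$, this is below $1/2$ for large $n$. Pinsker's inequality then puts the total variation distance below $1/2$. Letting $J'\downarrow J_h$ proves the lower bound in (i).

*Step 3: Strong feedback.* Write $\lambda=\lambda_h$, and let $v$ be a corresponding unit eigenvector of $\Sigma_h$. For $\tau>1$ put

$$\chi(u,V)=\psi(v^\top u)\,\psi(-v^\top V-\tau)+\{1-\psi(v^\top u)\}\,\psi(v^\top V-\tau).$$

By symmetry, $\bar\chi=\mathbb E\chi(u,V_t)$ does not depend on $u$, and $\bar\chi\ge Q((\tau+1)/\sqrt\lambda)$. So $R=u_0\chi/\bar\chi$ satisfies (9) with $K=1/\bar\chi$. We take $\delta=c\eta\bar\chi$.

If $\chi\ne0$, then $|v^\top V|>\tau$ and $|v^\top(u-V)|>\tau-1$. Drive both systems by the same shocks. By (7) and induction, their data coincide unless $\chi(\mathbf e_t+V_t,V_t)\ne0$ for some $t\le n$. That event has probability at most

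$$4n\,Q(\tau/\sqrt\lambda)\,Q(\tau-1)\le n\exp\Big\{-\frac{(1+\lambda)(\tau-1)^2}{2\lambda}\Big\}.$$

Choose $\tau$ to make the right side equal to $1/3$. Then $\delta\ge n^{-1/(1+\lambda)-o(1)}$, which proves the lower bound in (ii). □

### B.3 Proof of Theorem 5: Upper Bounds

We use an augmented weighting estimator in the style of Bang and Robins (2005). Constants in this proof do not depend on $\eta$, once it is small.

*Step 1: Centering.* Fix a smooth compactly supported density $\omega$ on $\mathbb R^{h+1}$. Put $b=-\mathbf d^\top\nabla\omega$, and let $b_i$ be the integral of $b$ over the coordinates after $i$. Define the observable quantities

$$A_t=\frac{b(u_t)}{\varphi(\mathbf e_t)},\qquad A_{t,i}=\frac{b_i(u_{t,0:i})}{\varphi(e_{t:t+i})},\qquad\hat\theta_t=\theta_h+\sum_{i=0}^hA_{t,i}\,\iota^\top\Psi_{h-i}\hat\varepsilon_{t+i},$$

where $\hat\varepsilon_s=\Phi(L)Y_s-\beta(L)W_s=\varepsilon_s+\rho_s$. Integrating out the later assignments shows that

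$$A_{t,i}=\mathbb E[A_t\mid\{\varepsilon_s\}_{s\ge1},W_{1:t+i}]. \tag{10}$$

We have $Y_{j,t+h}=\hat Y_{j,t+h}(W)+\sum_i\iota^\top\Psi_{h-i}\hat\varepsilon_{t+i}$, and the forecast has slope $\theta_h$ in $x$. Hence (1) and (10) give

$$\mathbb E[\hat\theta_t\mid\mathcal F_{t-1}]=\mathbb E[A_tY_{j,t+h}\mid\mathcal F_{t-1}]=\lim_{s\downarrow0}\int\omega(u_t(w))\,\frac{\bar Y(x+s,z)-\bar Y(x,z)}s\,dw\;\in\;\mathcal C_n .$$

*Step 2: Bounded histories.* Stability of the joint autoregression shows that $\mu_n=\max_{s\le n}\mathbb E(|W_s|+|Y_s|)$ satisfies $\mu_n\le C+C\eta(1+\mu_n)$. So $\mu_n$ is bounded uniformly over $\mathcal M(\eta)$ for small $\eta$.

Let $I_t$ indicate that the $h+2\ell$ observations before $t$ all have norm at most a constant. By Markov's inequality, we can choose the constant so that $\sum_{t\le n-h}I_t\ge(n-h)/2$ with probability at least $7/8$. Set $\hat\theta=\sum I_t\hat\theta_t/\sum I_t$, with $0/0=0$. On that event,

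$$\mathrm{dist}(\hat\theta,\mathcal C_n)\le\frac{2|T|}{n-h},\qquad T=\sum_{t\le n-h}I_t\big(\hat\theta_t-\mathbb E[\hat\theta_t\mid\mathcal F_{t-1}]\big). \tag{11}$$

*Step 3: Moments.* Fix $a\in(1,2]$ with $(a-1)\lambda_h<1$. If $I_t=1$ and $u_t(w)$ is in the support of $\omega$, then $w$ is bounded. Iterating the outcome equation then gives $|\bar\rho_t(w)|\le C\eta(1+|\bar\varepsilon_t|)$. By (1) and (7),

$$\mathbb E|I_tA_t|^a\le(2\pi)^{(a-1)(h+1)/2}\int|b(u)|^a\,\mathbb E\exp\Big[\frac{a-1}2\big\{|u-V_t|+C\eta(1+|\bar\varepsilon_t|)\big\}^2\Big]du .$$

Since $|V_t|\le\sqrt{\lambda_h}\,|\bar\varepsilon_t|$, this is finite for small $\eta$. It stays finite if a factor $(1+|\bar\varepsilon_t|)^a$ is inserted. With (10) and Jensen's inequality, we obtain

$$\|I_tA_{t,i}\|_a\le\|I_tA_t\|_a\le C,\qquad\|I_tA_{t,i}\rho_{t+i}\|_a\le C\eta .$$

Split $T=T_1+T_2$ according to $\hat\varepsilon=\varepsilon+\rho$. For each $i$, the terms of $T_1$ are martingale differences in $t$. The terms of $T_2$ are martingale differences along each residue class of $t$ modulo $h+1$. The von Bahr–Esseen inequality gives $\|T_1\|_a\le Cn^{1/a}$ and $\|T_2\|_a\le C\eta n^{1/a}$.

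By (11) and Markov's inequality, $r_n(\eta)\le Cn^{-(1-1/a)}$. Taking $a$ close to $1+1/\lambda_h$ proves (ii).

*Step 4: The constant in (i).* Take $a=2$. As $\eta\to0$, the bound on $\mathbb E|I_tA_t|^2$ tends to $\int b^2/m\,du$ by dominated convergence. Choose $\omega$ to be a normalized smooth cutoff of $\varphi_{I-\Sigma_h}$, wide enough that $\int b^2/m\,du\le1.1/J_h$. For small $\eta$, orthogonality of martingale differences then gives

$$\|T\|_2\le\big(c_2\sqrt{1.2/J_h}+C\eta\big)\sqrt n .$$

We have $\Pr(|T|>3\|T\|_2)\le1/9$, and $1/8+1/9<1/4$. So (11) gives $r_n(\eta)\le6\sup\|T\|_2/(n-h)$, the supremum being over $\mathcal M(\eta)$. Since $6\sqrt{1.2}<7$, the bound follows. □

### B.4 Proof of Theorem 6(i)

We construct a betting test, a device used for off-policy inference by Waudby-Smith et al. (2024). We may assume $\gamma<s_*$. Put $\delta=n^{-s_*+\gamma}$. Choose $a\in(1,2]$ with $(a-1)\lambda_\infty<1$ and $1-1/a>s_*-\gamma$.

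Fix a bounded compactly supported density $\omega$ on $\mathbb R^{h+1}$, and define

$$G_t(w)=1-Q\big(Y_{j,t+h}(w)-\hat Y_{j,t+h}(w)+\delta u_{t,0}(w)\big),$$

$$\Lambda_t=\frac{\omega(u_t-\mathbf d)\,G_t(W)+\omega(u_t)\{1-G_t(W)\}}{\varphi(\mathbf e_t)}\ge0 .$$

In every system with assignment rule (2), equation (1) gives

$$\mathbb E[\Lambda_t\mid\mathcal F_{t-1}]=1+\int\omega(u_t(w))\,\mathbb E[G_t(x+1,z)-G_t(x,z)\mid\mathcal F_{t-1}]\,dw. \tag{12}$$

Use the $N=\lfloor n/(h+1)\rfloor$ dates $t=1,h+2,2h+3,\dots$, and let

$$\mathcal E=\prod_t\{1+N^{-1/a}(\Lambda_t-1)\}.$$

Suppose all individual effects are at most $\theta_h-\delta$. Then $G_t$ is nonincreasing in $x$, so (12) is at most one. Hence $\mathbb E\mathcal E\le1$ and $\Pr(\mathcal E\ge4)\le1/4$.

Under the benchmark, the selected $\Lambda_t$ are i.i.d. Their $a$-th moments are bounded uniformly in $\delta$, by the calculation in Step 3 of Appendix B.3. The forecast error in $G_t$ is Gaussian and free of $w$, so (12) gives $\mathbb E\Lambda_t\ge1+c\delta$. Since $\log(1+y)\ge y-|y|^a$ for $y\ge-1/2$,

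$$\log\mathcal E\ge c\delta N^{1-1/a}+N^{-1/a}\sum_t(\Lambda_t-\mathbb E\Lambda_t)-N^{-1}\sum_t|\Lambda_t-1|^a .$$

The first term diverges. The second is bounded in probability by the von Bahr–Esseen inequality, and the third by Markov's inequality. So $\Pr(\mathcal E\ge4)\to1$.

For large $n$, every system whose effects are at most $\theta_h-\delta$ is therefore at distance more than $1/2$ from the benchmark. □

### B.5 Proof of Theorem 6(ii)

The construction lowers the effect by $\delta=n^{-s_*-\gamma}$ and offsets this by selection on future outcome noise. The offset fails only when a large outcome shock is followed by assignments that move the wrong way, which is too rare to be observed.

Fix $s_*<s_1<s_2<s_*+\gamma$. Divide time into blocks $\mathcal B_k=\{(k-1)K+1,\dots,kK\}$, $k\ge1$.

*Step 1: An outcome shock that the assignments reveal.* In this step $M$, $D$ and $u_t$ refer to horizon $K-1$. For $\xi=(\xi_1,\dots,\xi_K)\in\mathbb R^{Kd_y}$, extended by zero, put $\kappa_i=\Psi(L)\Gamma^{1/2}\xi_i$. We impose two sets of linear restrictions.

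- We require $\kappa_i=0$ for $K-\ell<i\le K$. Then $\kappa$ vanishes outside $1,\dots,K$. This is at most $\ell d_y$ restrictions on $\xi$.
- We require of $v\in\mathbb R^K$ that $v^\top u_t(w)=v^\top Dw$ for every history. This is at most $\ell(d_y+1)$ restrictions on $v$.

Projecting $M$ on these two subspaces changes it by a matrix whose rank is bounded independently of $K$. By (8), the maximum of $v^\top M\xi$ over admissible unit vectors tends to $\sqrt{\lambda_\infty}$ as $K\to\infty$. We can therefore fix $K$ and admissible $v,\xi$ with $|v|=1$, $|\xi|<1$, $v^\top M\xi>0$ and

$$(v^\top M\xi)^2\ge(1-s_1)(1+\lambda_\infty).$$

Let $\sigma=(1-|\xi|^2)^{1/2}/c_1$. The benchmark noise can be represented as

$$\Psi(L)\varepsilon_s=\sum_k\nu_k\,\kappa_{s-kK}+\sigma\iota\zeta_s+N_s. \tag{13}$$

Here the $\nu_k$ and $\zeta_s$ are independent standard normals, and $\{N_s\}$ is an independent Gaussian process. To see this, apply $\Gamma^{-1/2}\Phi(L)$. The left side has identity covariance. The first two terms on the right have covariances at most $|\xi|^2I$ and $\sigma^2c_1^2I$. So the remaining covariance is positive semidefinite.

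Put $T_k(w)=v^\top Dw_{\mathcal B_{k+1}}$. In the benchmark, $T_k(W)=v^\top(\mathbf e_{kK+1}+M\bar\varepsilon_{kK+1})$. It has variance at most $1+\lambda_\infty$ and covariance $v^\top M\xi$ with $\nu_k$. So the two have correlation $\varrho>0$ with $1-\varrho^2\le s_1$.

Let $\tau^2=2s_2\log n$. Call block $k$ *bad* if $|\nu_k|>\tau$ and $\nu_kT_k(W)\le0$, or if $|W_t|>\log n$ for some $t\in\mathcal B_k$. In the benchmark, the first event has probability at most

$$2\,Q(\tau)\,Q\Big(\frac{\varrho\tau}{\sqrt{1-\varrho^2}}\Big)\le\exp\Big\{-\frac{\tau^2}{2(1-\varrho^2)}\Big\}\le n^{-s_2/s_1}.$$

The $W_t$ are centered Gaussian with bounded variance. So, with probability tending to one, none of the first $n$ blocks is bad.

*Step 2: Selection.* For $\mathbf a,\zeta\in\mathbb R^K$, let $G_{\mathbf a}(\zeta)=\exp(\mathbf a^\top\zeta-|\mathbf a|^2/2)-1$. Thus $1+G_{\mathbf a}$ is the density of $N(\mathbf a,I)$ relative to $N(0,I)$. Obtain $\tilde G_{\mathbf a}$ by clipping $G_{\mathbf a}$ at $\pm Q(\tau)/4$ and subtracting the mean under $N(0,I)$. Then $|\tilde G_{\mathbf a}|\le Q(\tau)/2$.

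For $|\mathbf a|\le1$ and any $r\ge1$ we have $\mathbb E|G_{\mathbf a}|^r\le C_r|\mathbf a|^r$. Hence

$$\mathbb E|G_{\mathbf a}-\tilde G_{\mathbf a}|\le2\,\mathbb E\big[|G_{\mathbf a}|\,1\{|G_{\mathbf a}|>Q(\tau)/4\}\big]\le C_r\{|\mathbf a|/Q(\tau)\}^r. \tag{14}$$

Let $\chi(\nu)=1-1\{\nu>\tau\}/Q(\tau)$. It has mean zero under $N(0,1)$, and $|\chi|\le1/Q(\tau)$. For each block draw independent $\zeta^{k,+},\zeta^{k,-}\sim N(0,I_K)$ and an independent uniform variable. Put $\mathbf a_k(w)=\delta w_{\mathcal B_k}/\sigma$. Define $\nu_k(w)$ as the quantile transform of that uniform variable, for the law whose density relative to $N(0,1)$ is

$$\nu\mapsto1+\tilde G_{\mathbf a_k(w)}(\zeta^{k,+})\,\chi(-\nu)+\tilde G_{\mathbf a_k(w)}(\zeta^{k,-})\,\chi(\nu).$$

This function is nonnegative and integrates to one. For fixed $w$, integrating out the copies shows that

$$\nu_k(w)\sim N(0,1),\qquad\zeta^{k,\pm}\mid\nu_k(w)\ \text{ has relative density }\ 1+\tilde G_{\mathbf a_k(w)}\,\chi(\mp\nu_k(w)). \tag{15}$$

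*Step 3: The alternative system.* Let $h\ge2K$. Set $(\zeta_{t+h}(w))_{t\in\mathcal B_k}$ equal to $\zeta^{k,+}$ if $T_k(w)\ge0$, and to $\zeta^{k,-}$ otherwise. Keep $\zeta_{1:h}$ and $\{N_s\}$ as in (13). With $w_s=0$ for $s\le0$, define

$$Y_s(w)=\Psi(L)\beta(L)w_s-\delta\iota w_{s-h}+\sum_k\nu_k(w)\,\kappa_{s-kK}+\sigma\iota\zeta_s(w)+N_s .$$

The variable $\nu_k(w)$ depends on $w$ only through block $k$, and it enters only in block $k+1$. For $t\in\mathcal B_k$, the variable $\zeta_{t+h}(w)$ depends on $w$ only through block $k+1$, which ends before $t+h$. So the system is non-anticipating. The same facts show that $w_t$ enters $Y_{j,t+h}(w)$ only through the term $(\theta_h-\delta)w_t$.

*Step 4: Coupling.* Let $\bar\zeta^k$ be the copy selected along the realized path, minus $\mathbf a_k(W)$. The data are generated by the benchmark recursion with noise (13), with $\bar\zeta^k$ in place of $(\zeta_{t+h})_{t\in\mathcal B_k}$ and $\nu_k(W)$ in place of $\nu_k$.

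Condition on $\{e_s\}$, $\{N_s\}$ and $\zeta_{1:h}$. Reveal $\nu_k(W)$ at the end of block $k$, and $\bar\zeta^k$ at the end of block $k+1$. The latent variables of different blocks are independent. Those of block $k$ do not affect the data before the first of these times. Between the two times they act only through $\nu_k(W)$. So (15) gives the conditional laws of these variables given everything revealed earlier.

In particular, $\nu_k(W)$ is conditionally standard normal. If block $k$ is not bad, the factor $\chi$ for the selected copy equals one. In that case also

$$|\mathbf a_k(W)|/Q(\tau)\le n^{-(s_*+\gamma-s_2)+o(1)} .$$

By (14) with $r$ large, the conditional law of $\bar\zeta^k$ is then within $n^{-2}$ of $N(0,I_K)$ in total variation.

Couple the two systems one variable at a time, until a bad block or a mismatch first occurs. The probability that their first $n$ observations differ is at most the benchmark probability of a bad block, plus $n\cdot n^{-2}$. This tends to zero. □
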